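# PUC-Logic over Lewis's Spheres: Consequence with One Universally Read Variable Is as Complex as Second-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** PUC-Logic, introduced by Fernandes, Haeusler and Pereira, has variables for the spheres of Lewis's semantics of counterfactuals. We study its consequence relation when free variables are read universally, as in an axiom. Over arbitrary nested neighbourhoods this relation is $\Sigma^0_1$-complete. Over Lewis's own systems of spheres, which are closed under unions and intersections, it is many-one equivalent to validity in full second-order logic, so no effective calculus captures it. Both lower bounds hold with one neighbourhood variable and label depth 5, and with two variables and label depth 3. They survive any combination of normality, total reflexivity, weak centering, centering and uniformity. In contrast, the relation is recursively enumerable without neighbourhood variables, and decidable at label depth 2 or under absoluteness.

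## 1. Counterfactuals and spheres

- Some sphere around our world contains worlds where the match is struck, and in all of them it lights.
- Whatever is a sphere around our world is also a sphere around some accessible world where the match is struck.

The first statement is Lewis's condition for the non-vacuous truth of a counterfactual [1]. The second keeps hold of one sphere while passing from one world to another. Both can be written in the PUC-Logic of Fernandes, Haeusler and Pereira [2]. The first needs only quantifying labels. The second needs a neighbourhood variable, read universally.

The completeness theorem of [2] is restricted to sentences, that is, formulas without variables. That paper also states a finite model property and a decidability theorem. We ask how far such results can be extended to reasoning from hypotheses like the second statement.

The answer depends on two closure conditions that Lewis imposes on spheres and [2] omits. Our results on consequence, with variables read universally, are as follows. *Depth* is the nesting depth of labels.

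| Formulas | Nested neighbourhoods | Lewis's spheres |
|---|---|---|
| Depth at most 2 | decidable | decidable |
| No neighbourhood variables | recursively enumerable | recursively enumerable |
| One neighbourhood variable, depth 5 | $\Sigma^0_1$-complete | equivalent to second-order logic |
| Two neighbourhood variables, depth 3 | $\Sigma^0_1$-complete | equivalent to second-order logic |
| All formulas | $\Sigma^0_1$-complete | equivalent to second-order logic |

Thus one is the least number of neighbourhood variables, and three is the least depth, at which second-order complexity can appear. We add no binder or other connective to the language.

## 2. Lewis's closure conditions

A *frame* is a triple $\langle W,\mathcal S,V\rangle$. Here $W$ is a non-empty set of worlds and $V$ is a valuation. The nesting function $\mathcal S$ gives each world a possibly empty family of non-empty subsets of $W$, linearly ordered by inclusion. The members of $\mathcal S(w)$ are the *neighbourhoods*, or spheres, of $w$. A *model* is a frame with a reference world $\chi$.

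Lewis asks for more. After deleting the empty sphere, his requirements are:

- $(\cup)$ The union of any non-empty subfamily of $\mathcal S(w)$ belongs to $\mathcal S(w)$.
- $(\cap)$ The intersection of any non-empty subfamily of $\mathcal S(w)$ is empty or belongs to $\mathcal S(w)$.

A *Lewis frame* satisfies both at every world. Every finite frame is a Lewis frame. Since Lewis's logics have the finite model property, the two requirements do not affect validity in his language.

We also consider the following conditions, each imposed at all worlds $w,v$.

- Normality (N): $\mathcal S(w)\ne\emptyset$.
- Total reflexivity (T): $w\in\bigcup\mathcal S(w)$.
- Weak centering (W): $\mathcal S(w)\neq\emptyset$, and $w$ lies in each of its members.
- Centering (C): $\{w\}\in\mathcal S(w)$.
- Uniformity (U): $\bigcup\mathcal S(w)=\bigcup\mathcal S(v)$.
- Absoluteness (A): $\mathcal S(w)=\mathcal S(v)$.

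Throughout, $\Lambda$ is a subset of these six conditions, and a *$\Lambda$-frame* is a frame satisfying them. Note that (C) implies (N), (T) and (W).

A *gap* in a linear order is a partition into a non-empty lower part without a greatest element and a non-empty upper part without a least element. An order is *gapless*, or Dedekind complete, if it has no gap. Equivalently, every non-empty bounded subset has a supremum and an infimum.

**Lemma 1.** *(a) If either $(\cup)$ or $(\cap)$ holds, then $(\mathcal S(w),\subseteq)$ is gapless. (b) Convex subsets of gapless orders are gapless, and so are their images under weakly monotone surjections.*

*Proof.* (a) Suppose $(P,Q)$ is a gap. One of $\bigcup P$ and $\bigcap Q$ belongs to $\mathcal S(w)$. It includes every member of $P$ and is included in every member of $Q$. So it is greatest in $P$ or least in $Q$, a contradiction.

(b) A gap of a convex subset extends to a gap of the whole order. The preimage of a gap under a weakly monotone surjection is a gap. ∎

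## 3. PUC-Logic with open hypotheses

**Definition 1.** There are two sorts of formulas, each closed under the Boolean connectives.

- $\mathbf F_n$ contains the proposition letters, $\top_n$ and $\bot_n$. It also contains $\Phi^{\circledcirc}$, $\Phi^{\circledast}$ and $\Phi^{N}$ for $\Phi\in\mathbf F_w$.
- $\mathbf F_w$ contains $\top_w$, $\bot_w$, ${\uparrow}N$ and ${\downarrow}N$. It also contains $\alpha^{\bullet}$, $\alpha^{*}$ and $\alpha^{u}$ for $\alpha\in\mathbf F_n$.

Here $N$ is a neighbourhood variable and $u$ is a world variable. The superscripts are *labels*. The *depth* of a formula is the largest number of nested labels in it, which is twice the label rank of [2]. The fragment $\mathbf F(k,d)$ consists of the formulas of $\mathbf F_n$ with no world variables, at most $k$ neighbourhood variables, and depth at most $d$.

**Definition 2.** An assignment $\sigma$ sends world variables to worlds and neighbourhood variables to non-empty sets of worlds. Formulas of $\mathbf F_n$ are evaluated at worlds, and those of $\mathbf F_w$ at pairs $(w,X)$ with $X\in\mathcal S(w)$. Letters, truth constants and connectives have their usual meaning, and:

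1. $w\models\Phi^{\circledcirc}$ iff $(w,X)\models\Phi$ for some $X\in\mathcal S(w)$. For $\circledast$, replace "some" by "every".
2. $w\models\Phi^N$ iff $\sigma(N)\in\mathcal S(w)$ and $(w,\sigma(N))\models\Phi$.
3. $(w,X)\models\alpha^\bullet$ iff $v\models\alpha$ for some $v\in X$. For $*$, replace "some" by "every".
4. $(w,X)\models\alpha^u$ iff $\sigma(u)\in X$ and $\sigma(u)\models\alpha$.
5. $(w,X)\models{\uparrow}N$ iff $\sigma(N)\in\mathcal S(w)$ and $\sigma(N)\subseteq X$.
6. $(w,X)\models{\downarrow}N$ iff $\sigma(N)\in\mathcal S(w)$ and $X\subseteq\sigma(N)$.

The membership condition in clause 2 is implicit in Definition 13 of [2] and explicit in its Lemmas 5–8. Our lower bounds do not use that clause.

**Definition 3.** A formula $\alpha\in\mathbf F_n$ *holds* in a model $\mathcal M$, written $\mathcal M\Vdash\alpha$, if it is true at $\chi$ under every assignment. Over a class of frames, $\beta$ is a *consequence* of $\alpha$ if $\beta$ holds in every model of the class in which $\alpha$ holds.

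Definition 14 of [2] leaves the assignment unmentioned. If one assignment is shared by hypothesis and conclusion, consequence is just validity of an implication, and our lower bounds say nothing about it. Definition 3 is the reading needed when a hypothesis serves as an axiom. The two readings agree when the hypothesis is a sentence.

We use these abbreviations:

$$\Diamond\alpha=(\alpha^{\bullet})^{\circledcirc},\qquad \Box\alpha=(\alpha^{*})^{\circledast},\qquad E_N={\uparrow}N\wedge{\downarrow}N,$$

$$s_N=({\uparrow}N)^{\circledcirc},\qquad \mathrm{mid}_N=s_N\wedge(\neg{\uparrow}N)^{\circledcirc}\wedge(\neg{\downarrow}N)^{\circledcirc}.$$

So $E_N$ says that the current neighbourhood is $\sigma(N)$, and $s_N$ says that $\sigma(N)$ is a neighbourhood of the current world. The formula $\mathrm{mid}_N$ says that it is a *middle* neighbourhood, meaning one that is neither least nor greatest. Both $s_N$ and $\mathrm{mid}_N$ have depth 1. The second statement of Section 1 is $s_N\to\Diamond(p\wedge s_N)$.

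As an example of what closure does, consider

$$s_M\wedge({\uparrow}N\wedge\neg{\uparrow}M)^{\circledcirc}\ \to\ (\neg{\downarrow}N\wedge\neg{\uparrow}M)^{\circledcirc}.$$

This holds exactly when $\mathcal S(\chi)$ is densely ordered. In a Lewis frame it forces $\mathcal S(\chi)$ to have at most one member. Indeed, if a world separates two neighbourhoods, then the union of those omitting it and the intersection of those containing it are adjacent.

## 4. Orders, Tables, Neighbourhoods

The reduction has three steps. We pass from second-order logic to first-order logic over gapless orders, then to constraints on a table, and finally to a PUC formula. The rows of the table will be worlds, and its entries will be their neighbourhoods.

An element of a linear order is a *successor* if it has an immediate predecessor.

**Definition 4.** A first-order sentence is *admissible* if its non-logical symbols are binary relation symbols, including $>$, and it has the following as conjuncts:

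- $>$ is a strict linear order with both endpoints;
- whenever $y<x$, there is a successor $z$ with $y<z\le x$.

**Lemma 2.** *From a second-order sentence $\xi$ one can compute an admissible $\theta$ such that:*

*(a) if $\xi$ has a model, then $\theta$ has a gapless model;*

*(b) if $\theta$ has a gapless model with domain $A$, then $\xi$ has a model of size at most $|A|$.*

*Proof.* We may assume that $\xi$ has no non-logical symbols and that all its second-order variables are relation variables of one arity $r\ge1$.

The sentence $\theta$ uses unary predicates $B_0$ and $B$, represented as diagonals of binary relations, a binary relation $\varepsilon$, and the graphs of $r$ functions from $B$ to $B_0$. Write $e(x)=\{b\in B: b\mathrel\varepsilon x\}$. Besides the order axioms, $\theta$ says:

1. $B_0$ is non-empty, and the $r$ functions together form a bijection $B\to B_0^r$.
2. If some element of $B$ is strictly above $x$, then there is a least such element.
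3. $x<y$ iff there is $b\in e(y)\setminus e(x)$ such that $e(x)$ and $e(y)$ agree below $b$.
4. Given $x$ and $b\in B$, consider the $y$ such that $e(y)$ agrees with $e(x)$ below $b$. Those with $b\in e(y)$ have a least and a greatest member, and so do those with $b\notin e(y)$.
5. $\xi$ is true when its individual variables range over $B_0$ and its relation variables range over the sets $e(x)$, read as subsets of $B_0^r$.

(a) Let $\xi$ have a model of cardinality $\lambda$, and let $\kappa$ be the cardinal $\lambda^r$. Order $A=\mathcal P(\kappa)$ lexicographically. Ordinals below $\kappa$ are subsets of $\kappa$ and keep their usual order. So we can take $B=\kappa$, $B_0=\lambda$, membership for $\varepsilon$, and any bijection in 1. Then 1–5 are true.

Every $F\subseteq A$ has a supremum $s$, defined recursively: put $b$ in $s$ iff some member of $F$ contains $b$ and agrees with $s$ below $b$. So $A$ is gapless and has endpoints. If $y<x$ first differ at $b$, then $z=(x\cap b)\cup\{b\}$ satisfies $y<z\le x$. It is the immediate successor of $(x\cap b)\cup\{c:b<c<\kappa\}$.

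(b) By 5, it suffices to show that every $Z\subseteq B$ has the form $e(x)$.

First, $B$ is well-ordered. If a non-empty subset of $B$ did not contain its infimum, then 2 would give a greater lower bound.

For $b\in B$, let $J_b$ be the set of $y$ such that $e(y)$ agrees with $Z$ up to and including $b$. These sets decrease as $b$ increases, and they are convex by 3. In a gapless order with endpoints, a chain of non-empty closed intervals has a common point, namely the supremum of the left endpoints.

We show by induction that each $J_b$ is a non-empty closed interval. By the induction hypothesis, some $x$ lies in every $J_c$ with $c<b$. Applying 4 to $x$ and $b$ gives least and greatest elements of $J_b$.

Finally, a common point $x$ of all the $J_b$ has $e(x)=Z$. ∎

For the rest of this section, fix any admissible $\theta$. Let $x\approx y$ abbreviate $\neg(x>y)\wedge\neg(y>x)$. Replace equality in $\theta$ by $\approx$, and add that $\approx$ is an equivalence relation respected by every relation symbol. Put the result in prenex form

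$$\theta^\circ=Q_1x_1\cdots Q_nx_n\,\mu,\qquad Q_1=\forall .$$

Every model of $\theta$ satisfies $\theta^\circ$. In every model of $\theta^\circ$, the relation $>$ is irreflexive and the quotient by $\approx$ satisfies $\theta$. Put

$$\ell=n+3,\qquad o=n+4,\qquad m=n+5.$$

**Definition 5.** A *table* consists of:

- a non-empty set $T$ of rows, with a truth assignment to proposition letters at each row;
- for each column $i\in\{1,\dots,m\}$, a map $t\mapsto t_i$ on $T$, whose range is denoted by $D_i$;
- a linear order $\sqsubseteq$ on $D_o$.

For a propositional formula $\beta$, a *$\beta$-row* is a row where $\beta$ is true. We use six kinds of constraints.

- $\mathrm{All}(\beta)$: every row is a $\beta$-row.
- $\mathrm{Occ}(\beta,i)$: every element of $D_i$ is $t_i$ for some $\beta$-row $t$.
- $\mathrm{Fun}(\beta,i,j)$: $\beta$-rows that agree in column $i$ agree in column $j$.
- $\mathrm{Rel}(\beta,i,j)$: rows that agree in both columns $i$ and $j$ agree on $\beta$.
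- $\mathrm{Ext}(\beta,j)$: for every $\beta$-row $t$ and $y\in D_j$, some $\beta$-row $t'$ has $t'_1=t_1$ and $t'_j=y$.
- $\mathrm{Mon}$: if $t_m=t'_m$, $t_o\sqsubseteq t'_o$, and the letter $p_>$ is true at $t$, then it is true at $t'$.

Column $j+2$ will hold the value of $x_j$. Column 2 codes the whole tuple of values, and column 1 codes an initial segment of it. Columns $\ell$ and $m$ hold the two arguments of an atomic formula.

**Definition 6.** Take letters $g_j,h_k,p_R,p_{Rjk}$, for $1\le j,k\le n$ and each relation symbol $R$ of $\theta$. Let $\delta=\bigvee_j(g_j\wedge h_j)$. Obtain $\mu^\dagger$ from $\mu$ by replacing each $R(x_j,x_k)$ by $p_{Rjk}$. The finite set $\Gamma_\theta$ consists of the following constraints, for all $j,k,R$.

1. $\mathrm{Fun}(\top,2,j+2)$, $\ \mathrm{Rel}(p_{Rjk},2,3)$, $\ \mathrm{Occ}(g_j\wedge h_k,2)$.
2. $\mathrm{Fun}(g_j,j+2,\ell)$, $\ \mathrm{Fun}(h_k,k+2,m)$, $\ \mathrm{Fun}(\delta,\ell,m)$.
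3. $\mathrm{Rel}(p_R,\ell,m)$, $\ \mathrm{All}(g_j\wedge h_k\to(p_R\leftrightarrow p_{Rjk}))$, $\ \mathrm{All}(\mu^\dagger)$.
4. When $Q_j=\forall$: $\ \mathrm{Occ}(g_j\wedge h_j,\ell)$, $\ \mathrm{Ext}(g_j,j+2)$, and $\mathrm{Fun}(g_j,1,i+2)$ for $1\le i<j$.
5. $\mathrm{Fun}(\top,\ell,o)$, $\ \mathrm{Mon}$.

Every constraint $\mathrm{Fun}(\beta,i,j)$ or $\mathrm{Rel}(\beta,i,j)$ in this list has $i<j$ and $i\neq o$. This will allow us to realize the table by nested sets in a centered frame.

**Lemma 3.** *If a table satisfies $\Gamma_\theta$, then $\theta$ has a model whose order is the image of $(D_o,\sqsubseteq)$ under a weakly monotone surjection. In particular, this model has size at most $|T|$.*

*Proof.* By group 1, for each row $t$ and all $j,k$ there is a $(g_j\wedge h_k)$-row $t^{jk}$ that agrees with $t$ in columns $2,\dots,n+2$ and on all letters $p_{Rii'}$.

Put $A=D_\ell$. By group 2, there are functions $f_j:D_{j+2}\to A$ and $\pi:A\to D_m$ such that $t_\ell=f_j(t_{j+2})$ on $g_j$-rows and $t_m=\pi(t_\ell)$ on $\delta$-rows. The rows $t^{jj}$ show that $f_j$ is total. The Occ constraints of group 4 show that $f_j$ is onto when $Q_j=\forall$. They also show that $\pi$ is total, since $Q_1=\forall$.

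Define a structure on $A$ by letting $R(x,y)$ hold iff some $p_R$-row has entries $x$ and $\pi(y)$ in columns $\ell$ and $m$. For a row $t$, let $\bar t=(a_1,\dots,a_n)$, where $a_j=f_j(t_{j+2})$. By group 2,

$$t^{jk}_\ell=a_j,\qquad t^{jk}_m=t^{kk}_m=\pi(t^{kk}_\ell)=\pi(a_k).$$

By group 3, $R(a_j,a_k)$ holds iff $p_R$ is true at $t^{jk}$, iff $p_{Rjk}$ is true at $t$. Hence $\bar t$ satisfies $\mu$.

Suppose $Q_j=\forall$ and $a\in A$. Choose $y$ with $f_j(y)=a$, and apply $\mathrm{Ext}(g_j,j+2)$ to $t^{jj}$ and $y$. By the Fun constraints of group 4, the resulting row has a tuple beginning with $a_1,\dots,a_{j-1},a$.

It follows by downward induction on $j$ that the first $j$ coordinates of every $\bar t$ satisfy $Q_{j+1}x_{j+1}\cdots Q_nx_n\,\mu$. The previous paragraph gives the universal steps, and the existential steps are immediate. So the structure satisfies $\theta^\circ$, and $A/{\approx}$ satisfies $\theta$.

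By group 5, there is a surjection $\rho:A\to D_o$ with $t_o=\rho(t_\ell)$ for all rows. Suppose that $\rho(x)\sqsubseteq\rho(y)$ and $x>y$. Some $p_>$-row has entries $x,\pi(y)$ in columns $\ell,m$, and some $\delta$-row has entries $y,\pi(y)$ there. By Mon, $p_>$ is true at the second row. This gives $y>y$, which is impossible.

Thus $\rho(x)\sqsubseteq\rho(y)$ implies $[x]\le[y]$ in $A/{\approx}$. The map $\rho(x)\mapsto[x]$ is therefore well defined, weakly monotone and onto. ∎

For the converse direction, we build a table and then a model.

**Definition 7.** Let $\mathfrak A\models\theta$ have domain $A$ and least element $0$. Fix Skolem functions for $\theta^\circ$, and let $H\subseteq A^n$ be the set of tuples that obey them.

The *table of $\mathfrak A$* has a row $t=(\bar a,j,k)$ for each $\bar a\in H$ and $1\le j,k\le n$. Its entries are

$$t_1=(j,a_1,\dots,a_{j-1}),\quad t_2=\bar a,\quad t_{i+2}=a_i\ \ (1\le i\le n),\quad t_\ell=t_o=a_j,\quad t_m=a_k .$$

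The letters true at $t$ are $g_j$, $h_k$, those $p_R$ with $R(a_j,a_k)$, and those $p_{Rii'}$ with $R(a_i,a_{i'})$. Since $Q_1=\forall$, we have $D_\ell=D_o=D_m=A$. We order $D_o$ as in $\mathfrak A$.

This table satisfies $\Gamma_\theta$. Groups 1–3 and 5 can be read off the entries. Group 4 holds because, at a universal position, any initial segment of a tuple in $H$ can be continued by any element of $A$.

**Definition 8.** Take new letters $\tau$, $c_1,\dots,c_{m+1}$, and $q_\gamma$ for $\gamma\in\Gamma_\theta$. The worlds of the model $\mathcal M_{\mathfrak A}$ are:

- the rows of the table of $\mathfrak A$;
- a *marker* $(i,x)$ for each column $i$ and $x\in D_i$;
- a *pointer* $(\gamma,x,y)$ whenever $\gamma\in\Gamma_\theta$ is $\mathrm{Fun}(\beta,i,j)$ or $\mathrm{Rel}(\beta,i,j)$ and some $\beta$-row has $(t_i,t_j)=(x,y)$;
- a pointer $(\mathrm{Mon},z,y)$ for each successor $z\in A$ and each $y<z$;
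- the reference world $\chi$ and one further world $\infty$.

Each world has the following data.

| World | Level | Position | True letters | Middle neighbourhoods |
|---|---|---|---|---|
| row $t$ | $1$ | $t_1$ | $\tau$ and those of $t$ | $X_{1,t_1},\dots,X_{m,t_m}$ |
| $(i,x)$ | $i$ | $x$, but $0$ if $i=o$ | $c_i$ | $X_{i,x}$ |
| $(\gamma,x,y)$, with columns $i,j$ | $i$ | $x$ | $q_\gamma$ | $X_{j,y}$ |
| $(\mathrm{Mon},z,y)$ | $o$ | $z$ | $q_{\mathrm{Mon}}$ | $X_{m,y}$ |
| $\chi$ | $o$ | $0$ | none | all $X_{o,x}$ |
| $\infty$ | $m+1$ | none | $c_{m+1}$ | none |

For $x\in D_i$, the set $X_{i,x}$ consists of all worlds of level below $i$, together with:

- the worlds of level $i$ and position $x$, if $i\ne o$;
- the worlds of level $o$ and position at most $x$, if $i=o$.

Finally, $\mathcal S(w)$ consists of $\{w\}$, the listed middle neighbourhoods, and the set $W$ of all worlds.

In any model, say that a set $X$ *$\gamma$-points to* $Y$ if $X$ contains a $q_\gamma$-world that has $Y$ as a neighbourhood. This relation is preserved when $X$ is enlarged.

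**Lemma 4.** *$\mathcal M_{\mathfrak A}$ is a centered, uniform model with the following properties.*

*(a) $X_{i,x}$ contains a $c_k$-world iff $k\le i$. It is neither a singleton nor $W$.*

*(b) The map $(i,x)\mapsto X_{i,x}$ is injective.*

*(c) A row $t$ lies in $X_{1,x}$ iff $t_1=x$.*

*(d) If $\gamma\in\Gamma_\theta$ is $\mathrm{Fun}(\beta,i,j)$ or $\mathrm{Rel}(\beta,i,j)$, then $X_{i,x}$ $\gamma$-points to $X_{j,y}$ iff some $\beta$-row has $(t_i,t_j)=(x,y)$. Also, $X_{o,x}$ Mon-points to $X_{m,y}$ iff $x>y$.*

*(e) If $\mathfrak A$ is gapless, then the frame is a Lewis frame.*

*Proof.* The markers give the first claim of (a). Each $X_{i,x}$ contains a row and a marker and omits $\infty$, which gives the second.

We have $X_{i,x}\subsetneq X_{j,y}$ for $i<j$, and the sets $X_{o,x}$ increase with $x$. Every world lies in each of its listed neighbourhoods; for pointers this uses $i<j$. So every $\mathcal S(w)$ is a chain from $\{w\}$ to $W$, and the model is centered and uniform.

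For (b), distinct columns are separated by (a). Within a column $i\ne o$, the markers separate the sets. If $y<x$ in $D_o$, choose a successor $z$ with $y<z\le x$. Then $(\mathrm{Mon},z,y)\in X_{o,x}\setminus X_{o,y}$.

Part (c) is immediate. The first claim of (d) follows from (a), (b) and $i\ne o$. Next, $X_{o,x}$ Mon-points to $X_{m,y}$ iff there is a successor $z$ with $y<z\le x$. By admissibility, this means $y<x$.

For (e), every chain except $\mathcal S(\chi)$ is finite. Let $F\subseteq A$ be non-empty. Clearly $\bigcap_{x\in F}X_{o,x}=X_{o,\inf F}$. Every position at level $o$ is $0$ or a successor, and such an element is at most $\sup F$ iff it is at most some member of $F$. Hence $\bigcup_{x\in F}X_{o,x}=X_{o,\sup F}$. Adding the least set $\{\chi\}$ and the greatest set $W$ preserves closure. ∎

We now describe tables by formulas, first with one variable.

**Definition 9.** For $1\le i\le m$, put

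$$\kappa_i=c_1^\bullet\wedge\dots\wedge c_i^\bullet\wedge\neg(c_{i+1}^\bullet),\qquad \langle i\rangle\Phi=(\kappa_i\wedge\Phi)^{\circledcirc},$$

$$C_i=\Diamond(\tau\wedge\langle i\rangle E_N),\qquad P_\gamma=(q_\gamma\wedge s_N)^\bullet .$$

The formula $\varphi_\theta$ is the conjunction of:

1. $\Diamond\tau$ and $C_o\leftrightarrow\mathrm{mid}_N$.
2. $\Box(\tau\to\langle i\rangle\top_w)$ and $\Box(\tau\wedge\langle i\rangle E_N\to\neg\langle i\rangle\neg E_N)$, for each column $i$.
3. $C_1\to\Box\big(\tau\wedge s_N\to\langle1\rangle((\tau\to s_N)^*)\big)$.
4. One formula for each $\gamma\in\Gamma_\theta$:
   - $\mathrm{All}(\beta)$: $\ \Box(\tau\to\beta)$.
   - $\mathrm{Occ}(\beta,i)$: $\ C_i\to\Diamond(\tau\wedge\beta\wedge s_N)$.
   - $\mathrm{Fun}(\beta,i,j)$: $\ C_j\to\Box\big(\tau\wedge\beta\to(s_N\leftrightarrow\langle i\rangle P_\gamma)\big)$.
   - $\mathrm{Rel}(\beta,i,j)$: $\ C_j\to\Box\big(\tau\wedge s_N\to(\beta\leftrightarrow\langle i\rangle P_\gamma)\big)$.
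   - $\mathrm{Ext}(\beta,j)$: $\ C_j\to\Box\big(\tau\wedge\beta\to\langle1\rangle((\tau\wedge\beta\wedge s_N)^\bullet)\big)$.
   - $\mathrm{Mon}$: $\ C_m\to\Box\big(\tau\wedge s_N\to(p_>\leftrightarrow\langle o\rangle P_{\mathrm{Mon}})\big)$.

Every formula under $\Box$ or $\Diamond$ here has depth at most 3, so $\varphi_\theta\in\mathbf F(1,5)$.

**Lemma 5.** *(a) If $\mathfrak A\models\theta$, then $\mathcal M_{\mathfrak A}\Vdash\varphi_\theta$.*

*(b) If $\mathcal M\Vdash\varphi_\theta$, then some table satisfies $\Gamma_\theta$, has worlds of $\mathcal M$ as its rows, and has the chain of middle neighbourhoods of $\chi$ as $(D_o,\sqsubseteq)$.*

*Proof.* We begin with (b). Let the rows be the $\tau$-worlds in $\bigcup\mathcal S(\chi)$, with the valuation of $\mathcal M$. There is at least one, by item 1.

By item 2, each row $t$ has exactly one neighbourhood satisfying $\kappa_i$. Call it $t_i$. Then $C_i$ says that $\sigma(N)\in D_i$, and $\langle i\rangle\Phi$ says at $t$ that $(t,t_i)\models\Phi$. Item 1 identifies $D_o$ as required. The truth of $\kappa_i$ depends only on the set, so

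$$\text{for every row } t \text{ and every } Y\in D_i:\qquad Y\in\mathcal S(t)\iff Y=t_i. \tag{$\dagger$}$$

The formulas for All and Occ now state those constraints directly.

The formula for Fun says that, for a $\beta$-row $t$, the set $t_j$ is the only member of $D_j$ to which $t_i$ $\gamma$-points. So $t_i$ determines $t_j$ among $\beta$-rows.

The formula for Rel says that a row $t$ satisfies $\beta$ iff $t_i$ $\gamma$-points to $t_j$. So these two entries determine $\beta$. Likewise, $t$ satisfies $p_>$ iff $t_o$ Mon-points to $t_m$. Since pointing is preserved when $t_o$ is enlarged, Mon holds.

For Ext, let $t$ be a $\beta$-row and $Y\in D_j$. The formula gives a $(\tau\wedge\beta)$-world $t'\in t_1$ with $Y\in\mathcal S(t')$. The sets $t_1$ and $t_o$ are comparable, and only the second contains a $c_2$-world. Hence $t_1\subseteq t_o\in\mathcal S(\chi)$, so $t'$ is a row. By $(\dagger)$, $t'_j=Y$. Item 3, with $\sigma(N)=t_1$, gives $t_1\in\mathcal S(t')$. Thus $t'_1=t_1$.

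For (a), Lemma 4(a) shows that $X_{i,t_i}$ is the only neighbourhood of the row $t$ that satisfies $\kappa_i$. So $C_i$ says that $\sigma(N)$ is some $X_{i,x}$, and items 1 and 2 hold. By Lemma 4(b), we may identify $x\in D_i$ with $X_{i,x}$, and the formulas have the meanings computed above.

Item 3 follows from Lemma 4(c). The formulas for All, Occ and Ext follow from the corresponding constraints, using Lemma 4(c) for Ext. Those for Fun and Rel follow from the constraints and Lemma 4(d). The formula for Mon follows from Lemma 4(d), because $p_>$ is true at $t$ iff $t_o>t_m$. ∎

A second variable allows us to lower the depth to 3.

**Definition 10.** For columns $i,j$, put

$$K_i(N)=\Diamond(c_i\wedge\mathrm{mid}_N),\qquad G_{ij}=K_i(N)\wedge K_j(M),$$

$$[\beta]=\Diamond(\tau\wedge\beta\wedge s_N\wedge s_M),\qquad P=\big(E_N\wedge(q_{\mathrm{Mon}}\wedge s_M)^\bullet\big)^{\circledcirc}.$$

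The formula $\psi_\theta\in\mathbf F(2,3)$ is the conjunction of:

1. $\Diamond\tau$ and $K_o(N)\leftrightarrow\mathrm{mid}_N$.
2. $\Box\big(\tau\to(\neg E_N\wedge\neg E_M)^{\circledcirc}\big)$.
3. $\Diamond(\tau\wedge\mathrm{mid}_N)\leftrightarrow\bigvee_iK_i(N)$, and $\neg(K_i(N)\wedge K_j(N))$ for $i\ne j$.
4. $G_{ij}\to\Box\big(\tau\wedge s_N\wedge s_M\to({\uparrow}N\wedge{\downarrow}M)^{\circledcirc}\big)$, for $i\le j$.
5. $G_{ij}\to\Box\big(\tau\wedge s_N\wedge s_M\to(\neg{\downarrow}N\wedge\neg{\uparrow}M)^{\circledcirc}\big)$, for $i+1<j$.
6. $K_i(N)\to\Box\big(\tau\wedge s_N\to(\neg{\uparrow}N\wedge\neg E_M)^{\circledcirc}\big)$ for $i>1$, and the same formula with $\neg{\downarrow}N$ in place of $\neg{\uparrow}N$ for $i<m$.
7. One formula for each constraint in $\Gamma_\theta$:
   - $\mathrm{All}(\beta)$: $\ \Box(\tau\to\beta)$.
   - $\mathrm{Occ}(\beta,i)$: $\ K_i(N)\to\Diamond(\tau\wedge\beta\wedge s_N)$.
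   - $\mathrm{Fun}(\beta,i,j)$: $\ G_{ij}\wedge[\beta]\to\Box(\tau\wedge\beta\wedge s_N\to s_M)$.
   - $\mathrm{Rel}(\beta,i,j)$: $\ G_{ij}\to\neg([\beta]\wedge[\neg\beta])$.
   - $\mathrm{Ext}(\beta,j)$: $\ G_{1j}\wedge\Diamond(\tau\wedge\beta\wedge s_N)\to[\beta]$.
   - $\mathrm{Mon}$: $\ G_{om}\to\big(([p_>]\to P)\wedge([\neg p_>]\to\neg P)\big)$.

**Lemma 6.** *Both parts of Lemma 5 hold with $\psi_\theta$ in place of $\varphi_\theta$.*

*Proof.* For (b), define rows as before. Say that $X$ has *sort* $i$ if $K_i(N)$ is true at $\chi$ when $\sigma(N)=X$.

Fix a row $t$. By item 2 it has at least three neighbourhoods, and hence a middle one. By item 3, each middle neighbourhood has exactly one sort. By item 4, two neighbourhoods of $t$ with the same sort are equal, and sorts increase along the chain. So $t$ has finitely many middle neighbourhoods. By item 5, consecutive ones have consecutive sorts.

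If the first middle neighbourhood had sort above 1, item 6 would give two neighbourhoods strictly below it. The larger of these would be middle, a contradiction. Symmetrically, the last middle neighbourhood has sort $m$.

The middle neighbourhoods of $t$ are therefore $t_1\subsetneq\dots\subsetneq t_m$, with $t_i$ of sort $i$. By item 3, $D_i$ is exactly the family of sets of sort $i$. Item 4 gives $(\dagger)$, and item 1 identifies $D_o$.

The first five formulas of item 7 now state their constraints directly. Since $D_o\subseteq\mathcal S(\chi)$, the last says that a row $t$ satisfies $p_>$ iff $t_o$ Mon-points to $t_m$. This implies Mon.

For (a), the markers show that the sets of sort $i$ in $\mathcal M_{\mathfrak A}$ are exactly the $X_{i,x}$. Items 1–6 follow from the description of $\mathcal S(\chi)$ and of the chains

$$\{t\}\subsetneq X_{1,t_1}\subsetneq\dots\subsetneq X_{m,t_m}\subsetneq W.$$

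Item 7 follows from $\Gamma_\theta$ and Lemma 4(b), together with Lemma 4(d) for Mon. ∎

## 5. Undecidability, Incompleteness, Complexity

Neighbourhood variables range over all non-empty sets of worlds, so the first-order upper bound needs an argument.

**Lemma 7.** *For every $\Lambda$, consequence over $\Lambda$-frames is many-one reducible to first-order validity. If $(\cup)$, $(\cap)$ or both are also imposed, it is many-one reducible to second-order validity.*

*Proof.* Call a non-empty set *idle* if it is a neighbourhood of no world. If $\sigma(N)$ is idle, then ${\uparrow}N$, ${\downarrow}N$ and $\Phi^N$ are false everywhere. So idle values are interchangeable.

An idle set exists whenever $|W|\ge4$. Indeed, there is then an antichain of more than $|W|$ non-empty sets, and each $\mathcal S(w)$ contains at most one of them. For finite $W$, take the two-element sets. For infinite $W$, identify $W$ with $W\times2$ and take the graphs of the functions $W\to2$.

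Use first-order structures with a sort of worlds, a sort $\mathcal X$ of sets, a membership relation, a relation for $X\in\mathcal S(w)$, the relevant letters, and a constant $\chi$. Require that:

- membership is extensional and the sets are non-empty;
- each $\mathcal S(w)$ is a chain, and $\Lambda$ holds;
- $\mathcal X$ contains every set of one, two or three worlds;
- if there are at least four worlds, $\mathcal X$ contains an idle set.

Every model on a $\Lambda$-frame gives such a structure, by letting $\mathcal X$ consist of all non-empty sets. Conversely, every such structure gives a model in which $\mathcal X$ contains all neighbourhoods, and an idle set if there is one. It therefore suffices to let neighbourhood variables range over $\mathcal X$.

Definitions 2 and 3 now translate $\mathcal M\Vdash\alpha$ into a first-order sentence. Each closure condition is expressed by quantifying over subsets of $\mathcal X$. ∎

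In the next two theorems, $\mathbf F$ is any of $\mathbf F(1,5)$, $\mathbf F(2,3)$ and $\mathbf F_n$.

**Theorem 1.** *Suppose that $\Lambda$ does not contain (A). Consequence between formulas of $\mathbf F$ over $\Lambda$-frames, in the sense of Definition 3, is $\Sigma^0_1$-complete. It remains so when the conclusion is $\bot_n$.*

*Proof.* Lemma 7 gives the upper bound.

Unsatisfiability of first-order sentences with binary relation symbols is $\Sigma^0_1$-complete [3]. Given such a sentence, add the axioms of Definition 4 for a new symbol $>$, obtaining $\theta$. This preserves satisfiability, since any non-empty set can be well-ordered with a last element.

If $\mathfrak A\models\theta$, then $\mathcal M_{\mathfrak A}$ is centered and uniform, so it satisfies $\Lambda$. Both $\varphi_\theta$ and $\psi_\theta$ hold in it. Conversely, if either formula holds in any model, then Lemmas 5, 6 and 3 give a model of $\theta$. Hence each formula has $\bot_n$ as a consequence iff $\theta$ is unsatisfiable. ∎

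**Theorem 2.** *Suppose that $\Lambda$ does not contain (A). Consequence between formulas of $\mathbf F$ over Lewis $\Lambda$-frames, in the sense of Definition 3, is many-one equivalent to validity in full second-order logic. This remains true when the conclusion is $\bot_n$, and when only one of $(\cup)$ and $(\cap)$ is imposed.*

*Proof.* Lemma 7 gives the upper bound. Let $\xi$ be a second-order sentence, and take $\theta$ from Lemma 2.

If $\xi$ has a model, then $\theta$ has a gapless model $\mathfrak A$. By Lemma 4, the frame of $\mathcal M_{\mathfrak A}$ is a Lewis $\Lambda$-frame. By Lemmas 5 and 6, both $\varphi_\theta$ and $\psi_\theta$ hold in $\mathcal M_{\mathfrak A}$.

Conversely, suppose that one of these formulas holds in a model satisfying $(\cup)$ or $(\cap)$. Take the table given by Lemma 5 or 6. Its ordered column is a convex subset of $\mathcal S(\chi)$, so it is gapless by Lemma 1. Lemmas 3 and 1(b) give a gapless model of $\theta$ of size at most $|W|$. By Lemma 2, $\xi$ has a model of size at most $|W|$.

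Thus each formula has $\bot_n$ as a consequence iff $\neg\xi$ is valid. ∎

The proofs of Lemmas 5(b) and 6(b) need only assignments whose values are neighbourhoods of some world. So the lower bounds also hold if variables are restricted to such values.

**Corollary 1.** *Suppose that $\Lambda$ does not contain (A), and consider models on $\Lambda$-frames. For each of $\mathbf F(1,5)$ and $\mathbf F(2,3)$:*

*(a) No calculus with recursively enumerable derivability is sound and complete for consequence, in the sense of Definition 3, over Lewis frames.*

*(b) There is a formula that holds in some Lewis model if and only if the continuum hypothesis is true. The equivalence is provable in ZFC.*

*(c) There is a formula that holds in a countable model and in some Lewis model, but in no Lewis model with fewer than $\beth_\omega$ worlds.*

*Proof.* Second-order validity is not recursively enumerable, which gives (a). There is a second-order sentence that is satisfiable iff the continuum hypothesis holds, and another whose smallest models have size $\beth_\omega$ (see [4]). Apply the proof of Theorem 2, including its bound on cardinalities, to these sentences. For the countable model in (c), take $\mathcal M_{\mathfrak A}$ with $\mathfrak A$ a countable model of $\theta$. ∎

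## 6. Counterfactual logics below the bound

Theorem 2 needs a neighbourhood variable, depth at least 3, and the absence of absoluteness. We now show that none of these requirements can be dropped. First, world variables cannot replace the neighbourhood variable.

**Theorem 3.** *For every $\Lambda$, consequence over Lewis $\Lambda$-frames is recursively enumerable for formulas without neighbourhood variables. World variables are allowed.*

*Proof.* We use Lewis's correspondence between spheres and similarity orderings [1]. On $W_w=\bigcup\mathcal S(w)$, put $x\le_w y$ iff every neighbourhood of $w$ containing $y$ contains $x$. This is a total preorder.

By $(\cap)$, each set $I_{w,y}=\{x:x\le_w y\}$ with $y\in W_w$ is a neighbourhood. By $(\cup)$, the neighbourhoods are then exactly the non-empty downward closed subsets of $W_w$. Conversely, any family of total preorders on subsets of $W$ gives a Lewis frame in this way. Each of the six conditions is a first-order property of the ternary relation $x\le_w y$.

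Fix an assignment and a formula $\Phi\in\mathbf F_w$ without neighbourhood variables. The truth of $\Phi$ at $(w,X)$ depends only on which of finitely many sets $X$ meets. These are truth sets of subformulas, their complements, and singletons $\{\sigma(u)\}$. Since $X$ is the union of the chain $\{I_{w,y}:y\in X\}$, some $I_{w,y}$ meets exactly the same ones.

So $\circledcirc$ and $\circledast$ may be taken to range over the sets $I_{w,y}$. They become quantifiers over $y\in W_w$, and consequence reduces to first-order validity. ∎

For the other two requirements, we use the following result of Burgess and Gurevich [5]; see also [6].

> Satisfiability of first-order sentences with an order symbol and unary predicates is decidable over the class of all linear orders, and over the class of all Dedekind complete linear orders.

**Theorem 4.** *Over $\Lambda$-frames and over Lewis $\Lambda$-frames, consequence is decidable (a) for formulas of depth at most 2, for every $\Lambda$, and (b) for all formulas, if $\Lambda$ contains (A). Variables of both sorts are allowed.*

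*Proof.* In both cases, evaluation inspects only the chain $\mathcal C=\mathcal S(\chi)$. All values of a neighbourhood variable outside $\mathcal C$ are interchangeable. Such a value exists iff $|W|\ge2$ or $\mathcal C=\emptyset$. Hence "$\alpha$ holds and $\beta$ does not" translates effectively into a first-order statement about $(W,\mathcal C,\in,V,\chi)$.

Consider two ways of extending such a structure to a model. The first gives every world the chain $\mathcal C$. The second gives $\mathcal C$ to $\chi$ and $\{\{w\},W\}$ to every other world $w$. If the structure comes from a $\Lambda$-frame, then one of these extensions satisfies $\Lambda$:

- If (A) is in $\Lambda$, or $\Lambda$ contains only conditions among (N) and (U), use the first.
- Otherwise use the second. If (U) is present, so is one of (T), (W) and (C), and hence $\bigcup\mathcal C=W$.

The statement that one of the two extensions satisfies $\Lambda$ is first-order. Both extensions are Lewis frames if $\mathcal C$ satisfies $(\cup)$ and $(\cap)$. It remains to decide first-order satisfiability for structures with one chain, with and without closure.

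Order the disjoint union $L$ of $W$ and $\mathcal C\cup\{\emptyset\}$ as follows. Sets are ordered by inclusion, and a world is below a set iff it belongs to it. Worlds that lie in the same sets form a block, which we well-order. These rules determine a linear order. Unary predicates mark the sets, the letters and $\chi$.

In this order the least element is a set, any two sets have a world between them, and exactly one world is marked $\chi$. Conversely, any order with these properties gives a structure with one chain: identify each set other than the least with the worlds below it. This interpretation is first-order, so the quoted result settles the case without closure.

For Lewis frames, add three axioms:

- there is a greatest set;
- every world has a greatest set below it;
- every world below some set has a least set above it.

Suppose that $\mathcal C$ is closed. Taking unions and intersections verifies these axioms. Moreover, the union and the intersection of a non-empty family of sets are its supremum and infimum in $L$. If $(P,Q)$ were a gap of $L$, then $P$ would therefore contain a greatest set, and $Q$ would contain a least set or no set at all. The worlds of $Q$ below all its sets would lie in one well-ordered block. So $Q$ would have a least element, a contradiction. Thus $L$ is gapless.

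Conversely, take a gapless order satisfying all the axioms. Every non-empty family of sets is bounded, so it has a supremum and an infimum. By the last two axioms, neither is a world. They are therefore sets, and they represent the union and the intersection of the family. So the chain is closed, and the quoted result for Dedekind complete orders applies. ∎

## 7. Related Works

The language and its semantics come from Fernandes, Haeusler and Pereira [2]. We use none of their theorems. Their calculus needs an adjustment as printed: rules 10, 11 and 14 derive $(\top_w\to\top_w)^{\circledcirc}$, which is false at a world without neighbourhoods. Our results are semantic, so Corollary 1(a) applies to any effective repair.

To our knowledge, the best published lower bounds that apply to PUC-Logic are inherited from Lewis's language. Friedman and Halpern [7] show that satisfiability there is PSPACE-complete in the basic case, EXPTIME-complete with uniformity, and NP-complete with absoluteness. Sano [8] adds names for worlds and retains completeness and decidability. Girlando, Negri and Olivetti [9] use neighbourhood labels in proofs, while their object language remains that of conditionals.

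Undecidability from one bound variable is familiar in hybrid logic [10, 11]. Our reference world, which sees all the others, is a spy point in the sense of Blackburn and Seligman [12]. The table constraints are modelled on database dependencies [13]. Theorem 1 belongs to this line of work. Those hybrid languages translate into first-order logic, so they do not show the behaviour of Theorem 2.

Modal logics are known to reach second-order complexity through quantification over valuations [14] or propositions [15]. In PUC-Logic, quantification over sets does not have this effect by itself, as Lemma 7 shows. The complexity comes from closure of a single chain of spheres. Lemma 2 combines the usual reduction of higher-order logic to a power set condition [16] with the classical completeness of lexicographic orders. It may be folklore, and we claim no priority for it.

The closest non-axiomatizability result that we know for conditionals is due to Kocurek, Walsh and Weiss [17]. They interpret true arithmetic in first-order conditional logic over Stalnaker's selection functions, using the well-orderings those functions induce. Their language and semantics differ from ours, so neither result contains the other. Theorem 2 gives an exact degree, far above true arithmetic, without predicates of individuals or any well-ordering assumption on spheres.

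## Conclusions

When hypotheses are read universally, one neighbourhood variable destroys both decidability and the finite model property of PUC-Logic. Over nested neighbourhoods, consequence is still recursively enumerable. Over Lewis's spheres it is as complex as second-order logic, even with centering and uniformity. An effective completeness theorem for such hypotheses must therefore give up both of Lewis's closure conditions, or restrict the frames or the language further.

The bounds of one variable and of depth 3 are each optimal, but we attain them separately. We leave open the complexity of $\mathbf F(1,3)$ and $\mathbf F(1,4)$, and the effect of the Limit Assumption and of Stalnaker's Assumption.
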